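\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assM}{Assumption M}
\newtheorem*{assD}{Assumption D}
\newtheorem*{assU}{Assumption U}

\begin{document}

\title{Small Price Impact and Large Losses:\\ A Sharp Condition on Preferences in a One-Asset Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for which preferences the square-root expansion of Moreau, Muhle-Karbe, and Soner for small linear price impact is valid. There is one risky asset, with a constant Sharpe ratio and regular price-dependent volatility and impact. Utility is finite on the real line and has a regular risk tolerance. Suppose that the price can move against the investor without bound. Then, under mild growth conditions on the market, the expansion holds if and only if the logarithm of marginal utility at wealth $-x$ is $O(\Psi(x))$, for an explicit function $\Psi$. Otherwise, any positive impact removes all gains from trade. The threshold is $x^3$ in the Bachelier model and, depending on the form of the impact, $x\log^2x$ or $x$ for short sales in the Black--Scholes model. For leveraged long positions in the Black--Scholes model, we construct a utility whose welfare loss takes every exponent in $(0,1/2]$ as the horizon varies.
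\end{abstract}

\section{Introduction}

Price impact makes rebalancing costly. It also prevents an investor from leaving a position at once when prices collapse. Expansions for small impact measure the first effect, and are valid only if the second is negligible.

Moreau, Muhle-Karbe, and Soner \cite{MMS} study a small linear impact $\lambda\Lambda_t$ for general preferences and Markovian markets. For a single risky asset, they find that one should trade towards the frictionless position $\theta^0$ at the rate
\begin{equation}\label{rate}
\dot\theta_t=\sqrt{\frac{\sigma_t^2}{2\lambda\Lambda_t r_t}}\,(\theta^0_t-\theta_t),
\end{equation}
where $\sigma_t$ is the volatility and $r_t$ the indirect risk tolerance. Starting at the target, the certainty equivalent loss is, to leading order,
\begin{equation}\label{CE}
\lambda^{1/2}\,\E_\Q\left[\int_0^T\sqrt{\frac{\sigma_t^2\Lambda_t}{2r_t}}\,d\langle\theta^0\rangle_t\right],
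\end{equation}
where $\Q$ is the frictionless pricing measure. Their theorem is conditional: its key hypothesis (A2) postulates that the loss is $O(\lambda^{1/2})$. They verify this for exponential utility and bounded coefficients. Related results cover constant relative or absolute risk aversion \cite{GW,CHM,BCE}; see Section~\ref{sec:lit}.

We show how far the class of preferences can be enlarged. We work with one risky asset that has a constant positive Sharpe ratio, under the regularity Assumptions M and U of Section~\ref{sec:model}. The frictionless solution is then smooth, and \eqref{CE} is finite. Suppose also that the price is unbounded below and that the growth conditions of Assumption D hold.\footnote{This includes short sales of a positive asset with negative Sharpe ratio, after changing the sign of the price.} With initial price $s_0$, set
\begin{equation}\label{Psi}
\Psi(x)=x\left(\int_{s_0-x}^{s_0}\frac{ds}{\sigma(s)\sqrt{\Lambda(s)}}\right)^2 .
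\end{equation}
For nonnegative initial positions, we prove that the expansion of \cite{MMS} holds \emph{if and only if} the utility $U$ satisfies
\begin{equation}\label{crit}
\limsup_{x\to\infty}\frac{\log U'(-x)}{\Psi(x)}<\infty .
\end{equation}
If \eqref{crit} fails, then for every $\lambda>0$ any strategy that is ever long has expected utility $-\infty$, and the loss does not tend to zero.

In the Bachelier model, $\Psi(x)$ is proportional to $x^3$. Absolute risk aversion may thus grow like the square of the loss, but not like a higher power. If the expansion is to hold in \emph{all} markets of our class, marginal utility may grow at most exponentially. The case verified in \cite{MMS} lies exactly on this boundary.

The reason is that $\exp(-\Psi(x))$ is, up to a constant in the exponent, the thinnest loss tail that the holder of a long position can achieve. The lower bound comes from a crash so fast that even an insider could not escape it. For the upper bound, we construct one liquidation policy that works for crashes of all sizes and speeds. The almost optimal strategy follows \eqref{rate} and switches to this policy on an event whose probability is smaller than every power of $\lambda$. In general the switch cannot be omitted, even for exponential utility (Remark~\ref{rem:myopic}).

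When prices are bounded below, intermediate rates appear. In the Black--Scholes model with a positive risk premium, we exhibit a leveraged investor with a critical horizon $T^*$. The expansion holds for $T<T^*$, whereas the loss is $\lambda^{T^*/(2T)+o(1)}$ for $T\ge T^*$.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:fl} the frictionless solution. The main results are stated in Section~\ref{sec:main}, discussed in Section~\ref{sec:disc}, and proved in Sections~\ref{sec:tails} and~\ref{sec:proof}. Section~\ref{sec:BS} treats the Black--Scholes example.

\paragraph{Notation}
The positive constants $c,C$ may change from line to line. They do not depend on the strategy, and they depend on $\lambda$ only where $\lambda$ has been fixed. We write $f\asymp g$ if $cg\le f\le Cg$. Subscripts on functions denote partial derivatives.

\section{Model}\label{sec:model}

\subsection{Unaffected Prices}

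Fix $T>0$ and a Brownian motion $W$ with its augmented filtration. The safe asset has price one. The risky price takes values in an open interval $I$ and follows
$$
dS_t=\sigma(S_t)(\kappa\,dt+dW_t),\qquad S_0=s_0,
$$
with a constant $\kappa>0$. Illiquidity is described by a function $\Lambda$ on $I$.

\begin{assM}
The functions $\sigma,\Lambda\in C^2(I)$ are positive. With $\mathcal D=\sigma\partial_s$, the functions $\mathcal D^j\log\sigma$ and $\mathcal D^j\log\Lambda$ are bounded for $j=1,2$. The function $y(s)=\int_{s_0}^s ds'/\sigma(s')$ maps $I$ onto $\R$.
\end{assM}

The process $Y=y(S)$ solves $dY=(\kappa-\sigma'(S)/2)dt+dW$. Its drift is a bounded Lipschitz function of $Y$, so $S$ is well defined and $\max_t|Y_t|$ has Gaussian tails. Moreover,
\begin{equation}\label{growthS}
|s|+\sigma(s)^{\pm1}+\Lambda(s)^{\pm1}\le Ce^{C|y(s)|}.
\end{equation}
We often pass to a measure $\tilde\P$ with a bounded Girsanov kernel. By the Cauchy--Schwarz inequality, every event $E$ then satisfies
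\begin{equation}\label{CS}
\P[E]^2\le C\,\tilde\P[E],\qquad \tilde\P[E]^2\le C\,\P[E].
\end{equation}
Here $C$ depends only on $T$ and the bound on the kernel. The same holds for conditional probabilities.

\subsection{Linear Price Impact}

Fix initial wealth $x_0\in\R$ and an initial position $\vartheta\ge0$. A \emph{strategy} is a progressively measurable rate $\dot\theta$ with $\int_0^T\dot\theta_t^2dt<\infty$ almost surely. Position and paper wealth evolve as
$$
\theta_t=\vartheta+\int_0^t\dot\theta_{t'}dt',\qquad dX_t=\theta_t\,dS_t-\lambda\Lambda(S_t)\dot\theta_t^2\,dt,\quad X_0=x_0 .
$$
Integration by parts gives, pathwise for $t_1\le t_2$,
\begin{equation}\label{ibp}
\begin{aligned}
X_{t_2}-X_{t_1}-\theta_{t_1}(S_{t_2}-S_{t_1})
&=\int_{t_1}^{t_2}\Big(\dot\theta_t(S_{t_2}-S_t)-\lambda\Lambda(S_t)\dot\theta_t^2\Big)dt\\
&\le\int_{t_1}^{t_2}\frac{(S_{t_2}-S_t)^2}{4\lambda\Lambda(S_t)}\,dt .
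\end{aligned}
\end{equation}
This is the market bound of Guasoni and R\'asonyi \cite{GR}. It shows that $\max_tX_t^+$ has moments of all orders, and mean at most $C(1+1/\lambda)$.

If $I$ is unbounded below, define
$$
\delta(s,x)=\int_{s-x}^{s}\frac{ds'}{\sigma(s')\sqrt{\Lambda(s')}},\qquad \delta(x)=\delta(s_0,x),
$$
so that $\Psi(x)=x\,\delta(x)^2$. The next assumption is imposed only where stated.

\begin{assD}
The interval $I$ is unbounded below. For $x\ge1$, we have $\delta(2x)\le C\delta(x)$ and $y(s_0-x)^2\le C\Psi(x)$.
\end{assD}

The first inequality holds if $\sigma\sqrt\Lambda$ is nonincreasing near $-\infty$, and the second if $\Lambda$ grows at most linearly. Assumption D implies
\begin{equation}\label{doubling}
\Psi(x)\ge cx,\qquad \Psi(mx)\le Cm^C\Psi(x),\qquad m,x\ge1 .
\end{equation}

\subsection{Preferences and Liquidation}

\begin{assU}
The utility $U\in C^4(\R)$ satisfies $U'>0>U''$. Its risk tolerance $R=-U'/U''$ is bounded away from zero on $[0,\infty)$, and $R'$ and $RR''$ are bounded on $\R$.
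\end{assU}

Assumptions M and U are in force throughout. They allow $R(x)$ to vanish arbitrarily fast as $x\to-\infty$. We use the objective of \cite{MMS}, which charges for the terminal distance to the frictionless target:
$$
v^\lambda=\sup_{\dot\theta}\E[J],\qquad
J=U(X_T)-\lambda^{1/2}U'(X_T)\sqrt{\frac{\sigma(S_T)^2\Lambda(S_T)}{2R(X_T)}}\left(\theta_T-\frac{\kappa R(X_T)}{\sigma(S_T)}\right)^2 .
$$

\begin{remark}
Our upper bounds on $v^\lambda$ are proved for $\E[U(X_T)]$ and all strategies. Our lower bounds are proved for $\E[J]$ and strategies with bounded positions. The results are therefore unchanged if the terminal charge is dropped, or if only bounded positions are admitted.
\end{remark}

\section{Frictionless Solution and Correction Terms}\label{sec:fl}

\subsection{The Frictionless Case}

As $R$ grows at most linearly, $-\log U'$ is an increasing bijection of $\R$. Its inverse $g$ satisfies $g'=R(g)$, so Assumption U gives
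\begin{equation}\label{g}
|g''|+|g'''|\le Cg',\qquad e^{-C|h|}\le g'(z+h)/g'(z)\le e^{C|h|}.
\end{equation}
Put $\xi_t=\kappa(W_T-W_t)+\kappa^2(T-t)/2$ and $d\Q/d\P=e^{-\xi_0}$, and define
$$
G(t,z)=\E_\Q[g(z+\xi_t)],\qquad F(t,z)=\E[U(g(z+\xi_t))].
$$

\begin{lemma}\label{lem:fl}
The map $G(t,\cdot)$ is an increasing bijection of $\R$. Let $z(t,\cdot)$ be its inverse, and set $v^0(t,x)=F(t,z(t,x))$ and $r(t,x)=G_z(t,z(t,x))$. Then $v^0,r\in C^{1,2}$, and:
\begin{enumerate}
\item[(i)] $v^0_x=e^{-z}$, $v^0_{xx}=-e^{-z}/r$, and $v^0_t=-\kappa^2re^{-z}/2$.
\item[(ii)] There is $C_0$ with $|z(t,x)+\log U'(x)|\le C_0$ for all $(t,x)$.
\item[(iii)] The derivatives $\partial_t,\partial_z,\partial_{zz}$ of $\log G_z$ are bounded, and so is $r_x$. Moreover, $|x|+|v^0|+r^{\pm1}\le Ce^{C|z|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{g}, we may differentiate under the expectations. We get $G_z\asymp g'$, $|G_{zz}|+|G_{zzz}|\le CG_z$, and
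$$
G_t=\tfrac{\kappa^2}2(G_z-G_{zz}),\qquad F_z=e^{-z}G_z,\qquad F_t=-\tfrac{\kappa^2}2(F_z+F_{zz}).
$$
Choose $b$ with $\Q[|\xi_t|\le b]\ge1/2$ for all $t$. For $h\ge b+1$,
$$
G(t,z)-g(z-h)\ge\tfrac12\big(g(z-b)-g(z-b-1)\big)-g'(z)\,\E_\Q\big[|\xi_t|e^{C|\xi_t|};\,\xi_t<-h\big].
$$
The first term is at least $cg'(z)$. Hence the right side is nonnegative for some $h=C_0$ that is independent of $(t,z)$. Symmetrically, $G(t,z)\le g(z+C_0)$. This proves bijectivity and (ii). The other claims follow from the identities and bounds above by the chain rule.
\end{proof}

By the usual martingale method, $v^0$ is the frictionless value function. The optimal wealth and position are
$$
X^0_t=G(t,Z^0_t),\qquad Z^0_t=z(0,x_0)+\kappa W_t+\tfrac{\kappa^2}2t,\qquad \theta^0(t,s,x)=\frac{\kappa\,r(t,x)}{\sigma(s)} .
$$

\subsection{Dynamics with Price Impact}

For any strategy, write
$$
Z_t=z(t,X_t),\qquad \Delta_t=\theta_t-\theta^0(t,S_t,X_t),\qquad D_t=\frac{\sigma(S_t)\Delta_t}{r(t,X_t)} .
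$$
Thus $\sigma\theta/r=\kappa+D$. It\^o's formula and Lemma~\ref{lem:fl} yield
\begin{align}
dv^0(t,X_t)&=-f_t\,dt+e^{-Z}\sigma\theta\,dW,\qquad f:=e^{-Z}r\Big(\frac{D^2}2+\frac{\lambda\Lambda\dot\theta^2}r\Big),\label{dv}\\
d(Z-Z^0)&=\Big(\kappa(1-r_x)D-\frac{r_x}2D^2-\frac{\lambda\Lambda\dot\theta^2}r\Big)dt+D\,dW.\label{dZ}
\end{align}
In this model, the correction terms of \cite{MMS} are
$$
k=v^0_x\sqrt{\frac{\sigma^2\Lambda}{2r}},\qquad a=k\,(\theta^0)^2(\kappa r_x-\sigma')^2,\qquad u=\E\int_0^Ta(t,S_t,X^0_t)\,dt .
$$
Here $a/k$ is the local variance of the target. Since $0\le a\le Ce^{C(|y|+|z|)}$, the number $u$ is finite. With $k_0=k(0,s_0,x_0)$, the expansion of \cite[Theorem 4.3]{MMS} reads
\begin{equation}\label{exp}
v^\lambda=v^0(0,x_0)-\lambda^{1/2}\big(u+k_0\Delta_0^2\big)+o(\lambda^{1/2}),\qquad\lambda\downarrow0 .
\end{equation}

\subsection{Heuristics for a Crash}

The following argument is only motivation. In the clock $\int dt/\Lambda(S_t)$, selling $\vartheta$ shares within time $t$ costs at least $\lambda\vartheta^2/t$. If the price falls by $x$ within time $\lambda\vartheta/x$, the investor therefore loses about $\vartheta x$ whether or not she sells. In the same clock, such a fall requires a Brownian motion to travel the distance $\delta(x)$. This has probability about $\exp(-c\Psi(x)/(\lambda\vartheta))$. The probability is exponentially small in $1/\lambda$, but it is weighted by the utility of the loss.

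\section{Main Results}\label{sec:main}

\begin{theorem}{\bf(Validity of the Expansion)}\label{thm:main}
Suppose Assumptions M, U, and D hold, and let $x_0\in\R$ and $\vartheta\ge0$.
\begin{enumerate}
\item[(i)] If \eqref{crit} holds, then so does \eqref{exp}. The expansion is attained by strategies with bounded positions that follow \eqref{rate} on all of $[0,T]$, except on an event whose probability is $O(\lambda^p)$ for every $p$.
\item[(ii)] If \eqref{crit} fails, then for each $\lambda>0$, every strategy with $\E[U(X_T)]>-\infty$ satisfies $\theta\le0$. Consequently,
$$
v^\lambda=-\infty\ \text{ if }\vartheta>0,\qquad v^\lambda\le U(x_0)<v^0(0,x_0)\ \text{ if }\vartheta=0 .
$$
\end{enumerate}
\end{theorem}

We always have $\Psi(x)\ge cx$, and Section~\ref{sec:markets} lists markets with $\Psi(x)\asymp x$. This gives:

\begin{corollary}
For a utility satisfying Assumption U, the expansion \eqref{exp} holds in every market satisfying Assumptions M and D if and only if $\log U'(-x)=O(x)$ as $x\to\infty$.
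\end{corollary}

The threshold comes from the following result, which does not involve preferences.

\begin{theorem}{\bf(Thinnest Attainable Loss Tail)}\label{thm:tail}
Suppose Assumptions M and D hold, and fix $\lambda,\vartheta>0$.
\begin{enumerate}
\item[(i)] For all large $x$, every strategy satisfies $\P[\min_tX_t\le-x]\ge e^{-C\Psi(x)}$. There is one strategy that satisfies $\P[\min_tX_t\le-x]\le e^{-c\Psi(x)}$ for all large $x$.
\item[(ii)] If $\sigma$ is constant and $\Lambda=1$, then
$$
\sup\Big\{c>0:\ \E\big[e^{c(X_T^-)^3}\big]<\infty\text{ for some strategy}\Big\}=\frac{8}{27\lambda\sigma^2\vartheta^4}.
$$
\end{enumerate}
\end{theorem}

\section{Interpretation and Application}\label{sec:disc}

\subsection{Concrete Markets}\label{sec:markets}

The following markets satisfy Assumptions M and D. In the last two, $-S$ is a geometric Brownian motion with negative drift, which the investor sells short.
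\begin{center}
\begin{tabular}{lllll}
Market & $I$ & $\sigma(s)$ & $\Lambda(s)$ & Order of $\Psi(x)$\\\hline
Bachelier & $\R$ & constant & $1$ & $x^3$\\
Local volatility, $0<\alpha<1$ & $\R$ & $(1+s^2)^{\alpha/2}$ & $1$ & $x^{3-2\alpha}$\\
Black--Scholes, short & $(-\infty,0)$ & $\nu|s|$ & $1$ & $x\log^2x$\\
Black--Scholes, short, $\beta>0$ & $(-\infty,0)$ & $\nu|s|$ & $|s|^\beta$ & $x$
\end{tabular}
\end{center}
For example, let $R$ be smooth and nondecreasing, constant on $[0,\infty)$, and equal to $|x|^{-p}$ for $x\le-1$. In the Bachelier model, \eqref{exp} holds if and only if $p\le2$. This market belongs to the class treated in \cite[Section 8.1]{MMS}. There is no conflict with that paper: for $p>2$ its smoothness hypothesis (A1) holds, but (A2) fails.

\begin{remark}\label{rem:myopic}
The rate \eqref{rate} can fail even when \eqref{exp} holds. Take the last market of the table with $\beta=2$, and let $U(x)=-e^{-x}$ and $\vartheta>0$. Then \eqref{rate} reads $\dot\theta=\omega(\kappa/(\nu|S|)-\theta)$, with $\omega=\nu/\sqrt{2\lambda}$. Hence $\theta_t\ge\vartheta e^{-\omega t}$ and $|S|\dot\theta\le\omega\kappa/\nu$. Integration by parts gives
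$$
X_T\le x_0+\vartheta|s_0|+\omega\kappa T/\nu-\vartheta e^{-\omega T}|S_T| .
$$
As $|S_T|$ is lognormal, $\E[U(X_T)]=-\infty$ for every $\lambda>0$.
\end{remark}

\subsection{Connections to Portfolio Choice with Price Impact}\label{sec:lit}

Guasoni and Weber \cite{GW} show that price impact rules out leverage and short sales for power utilities, because wealth must stay positive. Bayraktar, Cay\'e, and Ekren \cite{BCE} accordingly assume that the target involves neither. Theorem~\ref{thm:main} locates the point where a restriction of this kind sets in for utilities that are finite everywhere. That some integrability is needed for such utilities is noted in \cite[Section 3.2]{MMS}.

Cay\'e, Herdegen, and Muhle-Karbe \cite{CHM} treat nonlinear impact with constant absolute risk aversion. Cai, Rosenbaum, and Tankov \cite{CRT} prove general asymptotic lower bounds for tracking problems. Proposition~\ref{prop:lower} is a utility counterpart of their bound, proved with a truncation of the corrector of \cite{MMS}. We know of no earlier necessary and sufficient condition for \eqref{exp}.

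\subsection{Connections to Optimal Execution}

The expected-utility theory of liquidation in the model of Almgren and Chriss \cite{AC} usually assumes bounded absolute risk aversion \cite{SS,Laz}. The bound ``$\le$'' in Theorem~\ref{thm:tail}(ii) is a Legendre transform of the known value for exponential utility \cite{SST}.

The closest work to Theorem~\ref{thm:tail} is by Min, Moallemi, and Maglaras \cite{MMM}, who minimize conditional value-at-risk in the Bachelier model. Their value is proportional to $(\lambda\sigma^2\vartheta^4)^{1/3}$, and a level-by-level form of the cubic law is implicit in it. Their strategy depends on the quantile level. We need one strategy for all levels, and for general $\sigma$ and $\Lambda$.

Our construction uses an adapted control that reaches zero before a Brownian motion leaves an interval. Such controls, with integrability estimates for their energy, are a known tool for local gradient estimates; see Arnaudon, Thalmaier, and Wang \cite{ATW}. Here the interval widens with the impact costs already paid.

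\section{Proof of Theorem \ref{thm:tail}}\label{sec:tails}

\subsection{A Crash That Cannot Be Escaped}

\begin{proposition}\label{prop:crash}
Suppose Assumption D holds, and fix $\lambda>0$, $t_0<T$, and $n\ge1$. For all large $x$ and every strategy,
$$
\P\big[\min_tX_t\le-x\,\big|\,\mathcal F_{t_0}\big]\ge e^{-C\Psi(x)}\quad\text{on }\{\theta_{t_0}\ge1/n,\ X_{t_0}\le n,\ |Y_{t_0}|\le n\}.
$$
\end{proposition}

\begin{proof}
We work conditionally on $\mathcal F_{t_0}$, on the stated event. Put
$$
m=4n(x+n),\qquad w=\sqrt{1+m/\Lambda},\qquad H(s)=\int_{s_0}^s\frac{w(s')}{\sigma(s')}\,ds' .
$$
Then $dH(S)=w\,(dW+\mu\,dt)$, where $\mu=\kappa+\frac12\mathcal D\log(w/\sigma)$ is bounded uniformly in $m$. Under the measure $\tilde\P$ that removes this drift,
$$
H(S_t)-H(S_{t_0})=\beta\Big(\int_{t_0}^tw(S_{t'})^2dt'\Big)
$$
for a Brownian motion $\beta$. By $w\le1+\sqrt{m/\Lambda}$ and Assumption D, the distance $h=H(S_{t_0})-H(s_0-m)$ satisfies $0<h\le C\sqrt{\Psi(m)}$ for large $m$.

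Let $\eps=\min\{T-t_0,\lambda/(4n)\}$ and $E=\{\beta(\eps)\le-h,\ \max_{[0,\eps]}\beta<1\}$. Since $w\ge1$, the clock reaches $\eps$ by time $T$. The reflection principle gives
$$
\tilde\P[E]=\tilde\P[-h-2\le\beta(\eps)\le-h]\ge e^{-C\Psi(m)} .
$$
By \eqref{CS} and \eqref{doubling}, $\P[E]\ge e^{-C\Psi(x)}$.

On $E$, let $\rho\le T$ be the first time after $t_0$ at which $S=s_0-m$. Then $\int_{t_0}^\rho dt/\Lambda(S_t)\le\eps/m$. Also $Y\le n+1$ on $[t_0,\rho]$, again because $w\ge1$. For large $m$ we thus have $|S_\rho-S_t|\le2m$ on this interval, and $S_\rho-S_{t_0}\le-m/2$. Now \eqref{ibp} gives
$$
X_\rho\le n-\frac m{2n}+\frac{m\eps}\lambda\le n-\frac m{4n}=-x .
$$
This proves the claim.
\end{proof}

\subsection{Emergency Liquidation}

\begin{proposition}\label{prop:liq}
Let $I$ be unbounded below and let $\ell_0>0$. A strategy given up to a stopping time $\tau\le T$, with $\theta_\tau>0$, has a continuation with nonincreasing and nonnegative position such that
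$$
\P\Big[\max_{t\ge\tau}(X_\tau-X_t)>4\theta_\tau\ell\,\Big|\,\mathcal F_\tau\Big]\le C\exp\Big(-\frac{c\,\ell\,\delta(S_\tau,\ell)^2}{\lambda\theta_\tau}\Big),\qquad\ell\ge\ell_0 .
$$
The constants depend only on $\kappa,\sigma,\Lambda$, and $T$.
\end{proposition}

\begin{proof}
\emph{Step 1: define the policy.} Let $B(s)=\int_{s_0}^s(\sigma\sqrt\Lambda)^{-1}ds'$. After a change of measure with bounded kernel, $dB(S)=\Lambda^{-1/2}d\tilde W$ for a $\tilde\P$-Brownian motion $\tilde W$. Put $h=\delta(S_\tau,\cdot)/3$. Starting from $(A,\beta,q,m)=(0,0,1,\ell_0)$ at time $\tau$, solve
$$
dA=\frac{dt}{\Lambda(S)h(m)^2},\qquad d\beta=\frac{dB(S)}{h(m)},\qquad dq=-\frac{dA}{\Gamma^2},\qquad dm=\frac{\lambda\theta_\tau\,dA}{h(m)^2\,\Gamma^4},
$$
where $\Gamma=2-q-\beta^2$. The coefficients are locally Lipschitz on $\{\Gamma>0,\,m>0\}$, so there is a unique local solution. Stop it when $q$ reaches zero, or at $T$, and set $\theta=\theta_\tau q$. Then $d\langle\beta\rangle=dA$ and $\beta^2\le2$. The impact costs paid since $\tau$ equal $\theta_\tau(m-\ell_0)$. With $\mathcal E=\int_\tau^\cdot\Gamma^{-4}dA$, we have
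\begin{equation}\label{energy}
\int_{\ell_0}^{m_t}h(\ell)^2d\ell=\lambda\theta_\tau\,\mathcal E_t .
\end{equation}

\emph{Step 2: bound the energy.} It\^o's formula gives
$$
d(1/\Gamma)=\big(-\Gamma^{-4}+\Gamma^{-2}+4\beta^2\Gamma^{-3}\big)dA+dM,\qquad dM=2\beta\,\Gamma^{-2}d\beta,\quad M_\tau=0 .
$$
We have $4\beta^2\Gamma^{-3}\le\frac12\Gamma^{-4}+32\Gamma^{-2}$ and $\int\Gamma^{-2}dA\le1$. Hence $1/\Gamma+\mathcal E/2\le34+M$. As $\langle M\rangle\le8\mathcal E$,
$$
\frac1{16\Gamma}+\frac{\mathcal E}{64}\le\frac{34}{16}+\frac M{16}-\frac12\Big\langle\frac M{16}\Big\rangle .
$$
The maximal inequality for the stochastic exponential of $M/16$ yields
\begin{equation}\label{maxineq}
\tilde\P\Big[\sup_t\Big(\frac1{16\Gamma_t}+\frac{\mathcal E_t}{64}\Big)\ge x\,\Big|\,\mathcal F_\tau\Big]\le9e^{-x}.
\end{equation}
So, almost surely, $\Gamma$ stays away from zero and, by \eqref{energy}, $m$ stays bounded. The solution does not explode, and it defines a strategy.

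\emph{Step 3: bound the loss.} The process $h(m)$ is nondecreasing. Until the position is closed, we therefore have
$$
B(S_t)-B(S_\tau)=h(m_t)\beta_t-\int_\tau^t\beta\,dh(m)\ge-2\sqrt2\,h(m_t)\ge-\delta(S_\tau,m_t).
$$
That is, $S_t\ge S_\tau-m_t$. Consequently,
\begin{equation}\label{monotone}
\int_\tau^t\theta\,dS=\theta_t(S_t-S_\tau)+\int_\tau^t|\dot\theta_{t'}|(S_{t'}-S_\tau)\,dt'\ge-\theta_\tau m_t .
\end{equation}
Adding the impact costs gives $X_\tau-X_t\le2\theta_\tau m_t$. A loss above $4\theta_\tau\ell$ thus forces $m_t>2\ell$. By \eqref{energy}, it then forces $\mathcal E_t\ge\ell\,h(\ell)^2/(\lambda\theta_\tau)$. The claim follows from \eqref{maxineq} and \eqref{CS}.
\end{proof}

Theorem~\ref{thm:tail}(i) follows from Proposition~\ref{prop:crash} with $t_0=0$, Proposition~\ref{prop:liq} with $\tau=0$ and $\ell_0=1$, and \eqref{doubling}.

\subsection{The Constant in the Bachelier Model}

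\begin{proof}[Proof of Theorem~\ref{thm:tail}(ii)]
The supremum does not depend on $x_0$, so let $x_0=0$. By H\"older's inequality, it is also unchanged if $\P$ is replaced by $\Q$, under which $S$ has no drift. Put $b=\sigma\sqrt{\lambda/2}$. The claimed value is $4/(27b^2\vartheta^4)$.

\emph{Upper bound.} For $\eta>0$, let $\omega=b\sqrt\eta/\lambda$ and $m_t=2\lambda\omega\vartheta(e^{-\omega t}-e^{-\omega T})$. Let $\tilde\Q$ give $S$ the drift $\dot m_t$. Its entropy relative to $\Q$ is $\int_0^T\dot m_t^2/(2\sigma^2)\,dt\le\eta\lambda\omega\vartheta^2/2$.

Use the identity in \eqref{ibp} on $[0,T]$. Its integrand has an integrable upper bound, and its conditional $\tilde\Q$-mean given $\mathcal F_t$ is $-\dot\theta_tm_t-\lambda\dot\theta_t^2\le m_t^2/(4\lambda)$. Thus $\E_{\tilde\Q}[X_T]\le-\vartheta m_0+\lambda\omega\vartheta^2/2$. Jensen's inequality gives
$$
\log\E_\Q\big[e^{-\eta X_T}\big]\ge\eta\vartheta m_0-\eta\lambda\omega\vartheta^2=b\vartheta^2\eta^{3/2}\big(1-2e^{-\omega T}\big).
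$$
On the other hand, $\eta\ell\le c\ell^3+\sqrt{4/(27c)}\,\eta^{3/2}$ for $\ell\ge0$. If $\E_\Q[e^{c(X_T^-)^3}]<\infty$, letting $\eta\to\infty$ shows that $b^2\vartheta^4\le4/(27c)$.

\emph{Lower bound.} Take $b_1>b$ and $b_2>b_1\vartheta^2$. For $0\le\theta\le\vartheta$, define
$$
V(x,\theta)=\frac{4(x^-)^3}{27(b_2-b_1\theta^2)^2},\qquad w=\frac{2x^-}{3(b_2-b_1\theta^2)} .
$$
Then $V_x=-w^2$, $V_\theta=2b_1\theta w^3$, and $V_{xx}\le Cw$. Use the feedback $\dot\theta=-b_1w\theta/\lambda$, which keeps $\theta$ in $[0,\vartheta]$. The $\Q$-drift of $e^{V(X,\theta)}$ is at most
$$
e^V\theta^2\Big(\frac{b^2-b_1^2}\lambda\,w^4+Cw\Big)\le Ce^V .
$$
So $e^{V-Ct}$ is a nonnegative local supermartingale. Together with \eqref{ibp}, this rules out explosion. It also gives $\E_\Q[e^{V(X_T,\theta_T)}]<\infty$. Finally, $V\ge4(x^-)^3/(27b_2^2)$, and $b_2$ can be arbitrarily close to $b\vartheta^2$.
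\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Comparison with the Frictionless Value}

\begin{lemma}\label{lem:comp}
Every strategy has the following properties.
\begin{enumerate}
\item[(i)] $\E\int_0^Tf_t\,dt\le v^0(0,x_0)-\E[U(X_T)]$.
\item[(ii)] $\E[U(X_T)]\le C(1+1/\lambda)-c\,U'(-x)\,\P[\min_tX_t\le-x-1]$ for all $x\ge0$.
\item[(iii)] If $\theta\le0$, then $\E[U(X_T)]\le U(x_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho\le T$ be a stopping time. As in \cite{GR}, consider the wealth $X^n$ generated by $\dot\theta\mathbf 1_{\{|\dot\theta|\le n\}}$. It is a $\Q$-supermartingale, and $X^n_\rho\to X_\rho$ by \eqref{ibp}. In the identity \eqref{ibp} for $X^n_T$, the positive part of the integrand is dominated and the negative part increases with $n$. Hence the conditional expectations converge, and $\E_\Q[X_T|\mathcal F_\rho]\le X_\rho$.

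Let $\hat X=g(Z_\rho+\xi_\rho)$. Then $U'(\hat X)=e^{-Z_\rho-\xi_\rho}$ and $\E_\Q[\hat X|\mathcal F_\rho]=X_\rho$. Conditioning the inequality $U(X_T)\le U(\hat X)+U'(\hat X)(X_T-\hat X)$ on $\mathcal F_\rho$ gives
\begin{equation}\label{super}
\E[U(X_T)]\le\E[v^0(\rho,X_\rho)].
\end{equation}
Part (i) follows from \eqref{super} and \eqref{dv} by localization and monotone convergence.

For (ii), let $\rho$ be the first time at which $X\le-x-1$, capped at $T$. If this level is reached, concavity and Lemma~\ref{lem:fl}(ii) give
$$
v^0(\rho,X_\rho)\le v^0(\rho,0)-v^0_x(\rho,-x)\le C-c\,U'(-x).
$$
Otherwise, use $v^0(\rho,X_\rho)\le C(1+\max_tX_t^+)$.

For (iii), replacing $S$ by the $\P$-martingale $\int\sigma(S)dW$ in the gains $\int\theta\,dS$ can only increase wealth. The truncation argument above, applied under $\P$, gives $\E[X_T]\le x_0$. Now apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
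Fix $\lambda$, and suppose that with positive probability $\theta$ is positive at some time. By continuity, the event in Proposition~\ref{prop:crash} has positive probability $p_0$ for some $t_0<T$ and $n$. Lemma~\ref{lem:comp}(ii) and \eqref{doubling} give
$$
\E[U(X_T)]\le C-c\,p_0\,U'(-x)\,e^{-C\Psi(x)}
$$
for all large $x$. If \eqref{crit} fails, the right side is unbounded below. The remaining claims follow from $J\le U(X_T)$, Lemma~\ref{lem:comp}(iii), and $v^0_t<0$.
\end{proof}

\subsection{A Lower Bound for the Loss}

Neither Assumption D nor \eqref{crit} is used in this subsection or the next.

\begin{proposition}\label{prop:lower}
We have $\liminf_{\lambda\downarrow0}\lambda^{-1/2}\big(v^0(0,x_0)-\sup_{\dot\theta}\E[U(X_T)]\big)\ge u+k_0\Delta_0^2$.
\end{proposition}

\begin{proof}
It suffices to consider a sequence $\lambda\downarrow0$ and strategies with $L:=v^0(0,x_0)-\E[U(X_T)]=O(\lambda^{1/2})$. Let $\rho_n$ be the first time at which $|Z|\ge n$, capped at $T$. By Lemma~\ref{lem:comp}(i),
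$$
\E\int_0^{\rho_n}\big(D^2+\lambda\Lambda\dot\theta^2/r\big)dt\le C_nL\to0 .
$$
By \eqref{dZ}, $Z-Z^0\to0$ uniformly on $[0,\rho_n]$, in probability. In particular, $\limsup_\lambda\P[\rho_n<T]\le\P[\max_t|Z^0_t|\ge n-1]$. Letting $n\to\infty$, we find that $X\to X^0$ uniformly on $[0,T]$, in probability.

Take $\tilde k\in C_c^\infty([0,T)\times I\times\R)$ with $0\le\tilde k\le k$. Take $\psi\in C_c^\infty(\R)$ with $|\psi'(h)|\le2|h|$, and $\psi(h)=h^2$ for $|h|\le|\Delta_0|+1$. The process $\tilde k(t,S_t,X_t)\psi(\Delta_t)$ vanishes at $T$ and has a bounded diffusion coefficient. Its drift has three parts:
\begin{itemize}
\item The term $\tilde k\psi'(\Delta)\dot\theta$. Its modulus is at most $2k|\Delta\dot\theta|\le\lambda^{-1/2}f$.
\item The term due to the impact costs in $dX$. Its modulus is at most $Cf$.
\item The remaining terms. They are bounded and vanish off the support of $\tilde k$. On the support, they equal $\tilde ka/k+O(|\Delta|)$, and $\Delta^2\le Cf$.
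\end{itemize}
Taking expectations and using Lemma~\ref{lem:comp}(i),
$$
(\lambda^{-1/2}+C)L\ge\tilde k(0,s_0,x_0)\Delta_0^2+\E\int_0^T\frac{\tilde ka}k(t,S_t,X_t)\,dt-C\sqrt L .
$$
Let $\lambda\downarrow0$, using bounded convergence, and then let $\tilde k\uparrow k$.
\end{proof}

\subsection{Tracking until an Emergency}

From now on $\lambda$ is small, and
$$
N=(\log(1/\lambda))^{2/3}.
$$
Then $e^{CN}=\lambda^{-o(1)}$, while $e^{-cN^2}=O(\lambda^p)$ for every $p$. We call an event \emph{negligible} if its probability is $O(\lambda^p)$ for every $p$.

Follow the rate \eqref{rate}, that is, $\dot\theta=-\alpha\Delta$ with $\alpha=\sigma/\sqrt{2\lambda\Lambda r}$, until
$$
\tau_0=T\wedge\inf\{t:\ |Y_t|\vee|Z_t|\ge N\text{ or }|D_t|\ge|D_0|+1\}.
$$
As $\vartheta\ge0$ and $\theta^0>0$, the position is positive on $(0,\tau_0]$. Put $\hat v_t=v^0(t,X_t)-\lambda^{1/2}k(t,S_t,X_t)\Delta_t^2$, and note that $\hat v_T=J$.

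\begin{lemma}\label{lem:track}
The events $\{\tau_0<T\}$ and, for fixed $\eps>0$, $\{\max_{t\le\tau_0}|Z_t-Z^0_t|>\eps\}$ are negligible. Uniformly over stopping times $\tau\le\tau_0$,
$$
\E[\hat v_\tau]\ge\hat v_0-\lambda^{1/2}(u+o(1)).
$$
\end{lemma}

\begin{proof}
We work on $[0,\tau_0]$. There $\lambda\Lambda\dot\theta^2/r=D^2/2$, and $D$ is bounded. By \eqref{dZ}, Lemma~\ref{lem:fl}(iii), and Assumption M, the processes $Y$, $Z$, $\log r$, $\log\sigma$, and $\log\Lambda$ have drift and diffusion coefficients that are bounded uniformly in $\lambda$. In particular, $|Y|\vee|Z|$ reaches $N$ with probability at most $Ce^{-cN^2}$.

\emph{Step 1: estimate the deviation.} From $\kappa+D=\sigma\theta/r$ we get
$$
dD=(-\alpha D+O(1))\,dt+\Sigma\,dW,\qquad \Sigma=(\kappa+D)\big(\sigma'-(\kappa+D)r_x\big),
$$
where $\alpha\ge\omega:=\lambda^{-1/2}e^{-CN}$. The process $\tilde D=D-D_0\exp(-\int_0^\cdot\alpha\,dt)$ is bounded and starts at zero. For even $p\ge2$, the drift of $\tilde D^p$ is at most
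$$
-p\,\omega\tilde D^p+C_p\tilde D^{p-2}\le-\omega\tilde D^p+C_p\,\omega^{1-p/2}.
$$
Hence $\E[\tilde D_{\tau_0}^p]+\omega\,\E\int_0^{\tau_0}\tilde D^pdt\le C_p\,\omega^{1-p/2}$. If $|D|$ reaches $|D_0|+1$, then $|\tilde D_{\tau_0}|\ge1$. So $\{\tau_0<T\}$ is negligible.

The same estimate gives $\E[(\int_0^{\tau_0}D^2dt)^{p/2}]\le C_p\,\omega^{-p/2}$. By \eqref{dZ} and the Burkholder--Davis--Gundy inequality, $\E[\max_{t\le\tau_0}|Z_t-Z_t^0|^p]\le C_p\,\omega^{-p/2}$. So the second event is negligible as well.

\emph{Step 2: compute the drift of $\hat v$.} Write $k\Delta^2=KD^2$, where $K=kr^2/\sigma^2\le e^{CN}$. The process $\log K$ has bounded coefficients. Moreover,
$$
2\lambda^{1/2}\alpha KD^2=e^{-Z}rD^2=f,\qquad K\Sigma^2=a+O(K|D|).
$$
By \eqref{dv}, the drift of $\hat v$ is therefore $-\lambda^{1/2}(a+O(K|D|))$. Step 1 gives $\E\int_0^{\tau_0}K|D|\,dt\le e^{CN}\omega^{-1/2}\to0$. It also shows that $\int_0^{\tau_0}a(t,S_t,X_t)\,dt$ converges in probability to $\int_0^Ta(t,S_t,X_t^0)\,dt$. These integrals are bounded in $L^2$, because $a\le Ce^{C(|Y|+|Z|)}$. Their means thus converge to $u$. Since $a\ge0$, the claim follows.
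\end{proof}

At any time $\tau\le\tau_0$, we have $|S_\tau|+|X_\tau|+\theta_\tau+|\hat v_\tau|\le e^{CN}$ and $X_\tau\ge g(-N-C_0)$. By \eqref{g}, there is therefore $C_1$ such that
\begin{equation}\label{small}
X_\tau-X_T\le e^{-C_1N}\quad\Longrightarrow\quad U'(X_T)\le e^{N+C_0+1}.
\end{equation}

\begin{lemma}\label{lem:paste}
Follow \eqref{rate} until a stopping time $\tau\le\tau_0$, and continue with a nonincreasing, nonnegative position. Suppose that, for every $p\ge1$ and all sufficiently small $\lambda$,
\begin{equation}\label{moment}
\E[U'(X_T)^p;\,\tau<T]\le e^{C_pN}.
\end{equation}
Then, for every $p>1$,
$$
\E[J]\ge v^0(0,x_0)-\lambda^{1/2}\big(u+k_0\Delta_0^2+o(1)\big)-e^{C_pN}\,\P[\tau<T]^{1-1/p}.
$$
\end{lemma}

\begin{proof}
We have $|U(x)|+R(x)^{\pm1}\le C(1+x^++U'(x)^C)$. For $x\le0$ this follows from Lemma~\ref{lem:fl}(iii) at $t=T$, and for $x\ge0$ from Assumption U. Also, $\theta_T\le e^{CN}$, and the identity in \eqref{monotone} gives $X_T\le e^{CN}(1+\max_t|S_t|)$. With \eqref{growthS} and \eqref{moment}, we obtain $\|(J-\hat v_\tau)\mathbf 1_{\{\tau<T\}}\|_{L^p}\le e^{C_pN}$. On $\{\tau=T\}$ we have $J=\hat v_\tau$. Now use H\"older's inequality and Lemma~\ref{lem:track}.
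\end{proof}

\subsection{Conclusion of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\tau=\tau_0$, and let $\Theta=e^{CN}$ be a deterministic bound for $\theta_\tau$. On $\{\tau<T\}$, continue with the policy of Proposition~\ref{prop:liq} for $\ell_0=e^{-C_2N}$. Choose $C_2$ so large that $4\Theta\ell_0\le e^{-C_1N}$ and $y(S_\tau-\ell_0)\ge-N-1$; this is possible by \eqref{growthS}. In view of Proposition~\ref{prop:lower} and Lemmas~\ref{lem:track} and~\ref{lem:paste}, it remains to verify \eqref{moment}.

\emph{Step 1: compare the distances from $S_\tau$ and $s_0$.} By \eqref{growthS}, we have $\delta(S_\tau,\ell_0)\ge e^{-CN}$ and $|B(S_\tau)|\le e^{CN}$, with $B$ as in the proof of Proposition~\ref{prop:liq}. If $\ell\ge2|S_\tau-s_0|+2$, then $S_\tau-\ell\le s_0-\ell/2$, and Assumption D gives
$$
\delta(1+\ell)\le C\delta(\ell/2)\le C\big(\delta(S_\tau,\ell)+|B(S_\tau)|\big).
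$$
For smaller $\ell$, it gives $\delta(1+\ell)\le e^{CN}$. In both cases, for $\ell\ge\ell_0$, we get $\delta(1+\ell)\le e^{CN}\delta(S_\tau,\ell)$. Also $1+\ell\le e^{CN}\ell$. Proposition~\ref{prop:liq} therefore yields
\begin{equation}\label{emtail}
\P[X_\tau-X_T>4\Theta\ell]\le C\exp\big(-\lambda^{-1}e^{-CN}\Psi(1+\ell)\big),\qquad\ell\ge\ell_0 .
\end{equation}

\emph{Step 2: sum over the size of the loss.} If $X_\tau-X_T\le8\Theta\ell$, then $X_T\ge-e^{CN}(1+\ell)$. By \eqref{crit} and \eqref{doubling}, this implies $\log U'(X_T)\le e^{CN}\Psi(1+\ell)$. Combine this with \eqref{small} and \eqref{emtail} at the levels $\ell=2^j\ell_0$:
$$
\E[U'(X_T)^p;\,\tau<T]\le e^{p(N+C_0+1)}+C\sum_{j\ge0}\exp\Big(-\big(\lambda^{-1}e^{-CN}-pe^{CN}\big)\Psi(1+2^j\ell_0)\Big).
$$
The factor $\lambda^{-1}e^{-CN}-pe^{CN}$ tends to infinity, and $\Psi(1+\ell)\ge c\ell$. For small $\lambda$, the sum is thus at most $\sum_j\exp(-2^j\ell_0)\le CN$. This proves \eqref{moment}.
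\end{proof}

\section{Example: Leverage in the Black--Scholes Model}\label{sec:BS}

Now let $I=(0,\infty)$, $\sigma(s)=\nu s$, and $\Lambda=1$. Assumption D fails, since the price is bounded below. Let $U$ satisfy Assumption U and, for some $\gamma>\nu/\kappa$ and $\varrho>0$,
\begin{equation}\label{BSU}
R(x)=\gamma x\ \text{ for large }x,\qquad \log\log U'(-x)\sim\varrho\log^2x\ \text{ as }x\to\infty .
\end{equation}
The inequality $\gamma>\nu/\kappa$ means that the frictionless investor borrows when she is rich. Such utilities exist: put $R(-x)=1/\Phi'(x)$ for large $x$, where $\Phi(x)=\exp(\varrho\log^2x)$, and interpolate $R$ smoothly.

\begin{theorem}{\bf(Critical Horizon)}
In this setting, let $x_0\in\R$, $\vartheta\ge0$, and $T^*=1/(\varrho\gamma^2\kappa^2)$. If $T<T^*$, then \eqref{exp} holds. If $T\ge T^*$, then
$$
v^0(0,x_0)-v^\lambda=\lambda^{T^*/(2T)+o(1)},\qquad\lambda\downarrow0 .
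$$
\end{theorem}

\begin{proof}
Let $\chi=T^*/(2T)$. For small $\eps>0$, define
$$
\ell_\pm=\exp\Big((1\pm\eps)\sqrt{\log(1/\lambda)/\varrho}\Big),\qquad \zeta_\pm=\gamma^{-1}\log\ell_\pm=o(N).
$$
For every fixed $c>0$,
\begin{equation}\label{scales}
\log U'(-c\,\ell_\pm)=\lambda^{-(1\pm\eps)^2+o(1)},\qquad \exp\Big(-\frac{\zeta_\pm^2}{2\kappa^2T}\Big)=\lambda^{(1\pm\eps)^2\chi}.
\end{equation}
As $x\to\infty$, we have $z(t,x)=\gamma^{-1}\log x+O(1)$ by Lemma~\ref{lem:fl}(ii). Also $r(t,x)/x\to\gamma$, because $g'-\gamma g$ vanishes for large arguments and so $G_z-\gamma G\to0$. Both statements hold uniformly in $t$.

\emph{Step 1: bound the loss from above.} Follow \eqref{rate} until $\tau=\tau_0\wedge\inf\{t:Z_t\ge\zeta_-\}$. Lemma~\ref{lem:track}, the reflection principle for $Z^0$, and \eqref{scales} give
$$
\P[\tau<T]\le\lambda^{(1-\eps)^2\chi+o(1)}.
$$
After $\tau$, sell at the constant rate $\theta_\tau/\lambda^{1-\eps}$ until the position is zero or $T$ is reached. The impact costs are at most $\lambda^\eps e^{CN}$.

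We have $X_\tau\le C\ell_-$ because $Z_\tau\le\zeta_-$, and $X_\tau\ge-\ell_-$ because $\log U'(X_\tau)\le N+C_0$. As $r\le C(1+|x|)$, it follows that $\theta_\tau S_\tau=(\kappa+D_\tau)r/\nu\le C\ell_-$. Since $S>0$, the identity in \eqref{monotone} yields $X_T\ge-C\ell_-$. Thus, on every path,
$$
\log U'(X_T)\le\lambda^{-(1-\eps)^2+o(1)}.
$$
The loss $X_\tau-X_T$ exceeds $e^{-C_1N}$ only if $\log S$ falls by $e^{-CN}$ within time $\lambda^{1-\eps}$ after $\tau$. This has probability at most $\exp(-\lambda^{-(1-\eps)+o(1)})$. As $1-\eps>(1-\eps)^2$, these two bounds and \eqref{small} give \eqref{moment}. Lemma~\ref{lem:paste}, with $\eps$ small and $p$ large, shows that for every $\chi'<\chi$,
$$
v^0(0,x_0)-v^\lambda\le\lambda^{1/2}\big(u+k_0\Delta_0^2+o(1)\big)+O(\lambda^{\chi'}).
$$
If $T<T^*$, we can take $\chi'>1/2$, and Proposition~\ref{prop:lower} gives \eqref{exp}. If $T\ge T^*$, this is the asserted upper bound.

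\emph{Step 2: a better strategy would have to borrow heavily.} Suppose that for some $\chi'>\chi$, along a sequence $\lambda\downarrow0$, there are strategies with $v^0(0,x_0)-\E[U(X_T)]\le\lambda^{\chi'}$. Choose $\eps<T/2$ so small that
$$
\chi'':=(1+\eps)^2\chi\,\frac T{T-2\eps}<\chi'-\eps .
$$
Let $\rho$ be the first time at which $|Y|\vee|Z|\ge N$ or $\int_0^\cdot f\,dt\ge\lambda^\eps$, capped at $T$. Then
$$
\int_0^\rho\big(D^2+\lambda\dot\theta^2/r\big)dt\le\lambda^\eps e^{CN}.
$$
By \eqref{dZ} and the exponential martingale inequality, $|Z-Z^0|\le1$ on $[0,\rho]$ outside a negligible event. Outside another negligible event, $\max_t(|Y_t|\vee|Z^0_t|)\le N-2$. By Lemma~\ref{lem:comp}(i), $\P[\int_0^Tf\,dt\ge\lambda^\eps]\le\lambda^{\chi'-\eps}$. Off these three events, $\rho=T$.

On the other hand, $Z^0\ge\zeta_++1$ on all of $[T-2\eps,T-\eps]$ with probability at least $\lambda^{\chi''+o(1)}$. Hence, with probability at least $\lambda^{\chi'}$, we have $\rho=T$ and $Z\ge\zeta_+$ on that interval. Fix $\eta\in(0,1)$. On this event, $|D|\le\eta$ on at least half of the interval once $\lambda$ is small. By Fubini's theorem, there is a deterministic $t_0\le T-\eps$, depending on $\lambda$, such that
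$$
E=\{Z_{t_0}\ge\zeta_+,\ |Y_{t_0}|\le N,\ |D_{t_0}|\le\eta\}
$$
has probability at least $\lambda^{\chi'}/2$. On $E$ we have $X_{t_0}\ge c\,\ell_+$. Since $\theta S=(\kappa+D)r/\nu$ and $\gamma\kappa>\nu$, we can choose $\eta$ so small that, for small $\lambda$,
$$
(1-\eta)\,\theta_{t_0}S_{t_0}\ge(1+\eta)X_{t_0}\quad\text{on }E .
$$

\emph{Step 3: derive a contradiction.} Given $\mathcal F_{t_0}$, the price hits $\eta S_{t_0}$ before $2S_{t_0}$, and within time $\lambda^{1+\eps}$, with probability at least $\exp(-C\lambda^{-1-\eps})$. This follows from the reflection principle and \eqref{CS}. If it happens on $E$, then \eqref{ibp} bounds wealth at the hitting time by
$$
-\eta X_{t_0}+\lambda^\eps e^{CN}\le-c\,\ell_+-1 .
$$
Lemma~\ref{lem:comp}(ii) and \eqref{scales} now give
$$
\E[U(X_T)]\le C/\lambda-c\,\lambda^{\chi'}\exp\big(\lambda^{-(1+\eps)^2+o(1)}-C\lambda^{-1-\eps}\big)\longrightarrow-\infty .
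$$
This contradicts the choice of the strategies, and proves the lower bound.
\end{proof}

\end{document}
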